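# The Shortest Range of Dependence for Approximating a Matérn Field on a Large Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reparameterized generalized Wendland covariance is known to approach the Matérn covariance as its support grows. We determine how well any model with a given range of dependence can do. Take a Matérn field with fixed smoothness $\nu+1/2$ and unit scale, observed at increasingly dense sites in a growing convex region of volume $V$ in $\mathbb R^d$. Let $R\to\infty$ with $\log R=o(\log V)$. Among all fields with range of dependence $R$, Gaussian or not and stationary or not, the least total variation distance from the Matérn field is $2\Phi(s/2)-1$, where $s^2\sim\kappa VR^{2\nu+d-1}e^{-2R}$ and $\kappa$ is explicit.

This bound is attained asymptotically by a closed-form isotropic correlation, valid for all large $R$: the Matérn function times a gamma distribution function. The least range giving a fixed accuracy is about $\frac12\log V$, and we find it up to $o(1)$. When the whole region is observed and the Matérn parameters are kept at their true values, the generalized Wendland model needs a support of order at least $V^{1/2}$, and a positive definite taper needs at least $V^{1/4}$.

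## 1. Introduction

Spatial data are commonly modelled by Gaussian random fields (RFs). The cost of estimation, simulation and prediction then depends on how many entries of the covariance matrix are nonzero. The Matérn covariance, which is the standard choice [15], produces no zeros. A compactly supported covariance produces many, and more as its support gets shorter.

Covariance tapering obtains compact support by multiplying the Matérn function by a compactly supported correlation [9, 12]. An alternative is to use the generalized Wendland family directly. Bevilacqua, Caamaño-Carrillo and Porcu [4] reparameterized this family so that it converges to the Matérn model as its support tends to infinity. Their parameterization comes from an equivalence of Gaussian measures, proved in [6] for $d\le3$. The family was extended to rougher fields in [5].

These results leave open how long the support must be before the two models become hard to distinguish, and whether another model could manage with less. We study both questions on large domains. Our lower bound covers every field with a finite range of dependence, with no assumption of Gaussianity, stationarity or moments. For dense designs it is matched, including the constant, by a new explicit family. For large supports this family is equivalent to the Matérn model in every dimension and for every smoothness. Its shape at the edge of the support is the only asymptotically optimal one among isotropic Gaussian models.

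The closest constructions come from simulation. Cut-off embedding [10] modifies the tail of a covariance. Bachmayr and coauthors [1, 2] showed that a smooth cutoff, which need not be positive definite, preserves the validity of the Matérn model if it is placed far enough out. We borrow that idea, and what is new is the optimal cutoff and the matching lower bound.

Two recent papers treat regression with noise. Kassi, Stankewitz and Szabó [11] show that truncating a rescaled Matérn matrix at $2\log n$ length scales preserves the posterior. Xiang et al. [16] shrink a Wendland support while preserving the prediction rate. Each analyses a particular scheme. We know of no earlier sharp bound over all finitely dependent fields.

Section 2 fixes notation and recalls the known results. Section 3 introduces the new family and proves its optimality. Section 4 compares it with the Wendland and tapered models, and Section 5 concludes.

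## 2. Matérn, generalized Wendland and finitely dependent models

### 2.1. Gaussian RFs and Finite Range Dependence

Write $P(\phi)$ for the law, on the product $\sigma$-field, of the zero-mean Gaussian RF with continuous correlation $\phi$ and unit variance. A common variance $\sigma^2$ would change nothing below. We identify a radial function on $\mathbb R^d$ with its profile in $r=|x|$.

A real RF, or its law, is *$\delta$-dependent* if its restrictions to any two sets at distance greater than $\delta$ are independent. This holds for $P(\phi)$ when $\phi$ vanishes on $[\delta,\infty)$.

On $\mathbb R^d$, and in the same way on $\mathbb R$, we put
$$\widehat g(\xi)=\int g(x)e^{-\mathrm i\xi\cdot x}dx,\qquad \|g\|_\alpha^2=(2\pi)^{-d}\int(1+|\xi|^2)^\alpha|\widehat g(\xi)|^2d\xi .$$
The area of the unit sphere is $\omega_d=2\pi^{d/2}/\Gamma(d/2)$. The constants $c,C>0$ may change from line to line.

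### 2.2. The Matérn Family

Fix $d\ge1$, $\nu>-1/2$ and $\beta>0$, and set $\lambda=(d+1)/2+\nu$. The Matérn correlation is $\mathcal M_{\nu+1/2,\beta}(r)=M(r/\beta)$, where
$$M(r)=\frac{2^{1/2-\nu}}{\Gamma(\nu+1/2)}\,r^{\nu+1/2}\mathcal K_{\nu+1/2}(r),\qquad \widehat M(\xi)=\frac{c_0}{(1+|\xi|^2)^{\lambda}},\qquad c_0=\frac{2^d\pi^{d/2}\Gamma(\lambda)}{\Gamma(\nu+1/2)} .$$
The function $M$ is positive and decreasing. For each $k\ge0$ we have $M^{(k)}(r)=O(r^{-k})$ as $r\to0$, and
$$M^{(k)}(r)\sim(-1)^k\frac{2^{-\nu}\sqrt\pi}{\Gamma(\nu+1/2)}\,r^\nu e^{-r},\qquad r\to\infty. \tag{1}$$
Our results are expressed through
$$I(R)=\kappa R^{2\lambda-2}e^{-2R},\qquad \kappa=\frac{2^{2\nu+1}\pi^{1-d/2}}{\Gamma(d/2)\Gamma(\lambda)^2}.$$
By (1),
$$I(R)\sim 2^{4\lambda-2}\,\omega_d\,c_0^{-2}R^{d-1}M(R)^2. \tag{2}$$

### 2.3. The Generalized Wendland Family

For $\nu\ge0$ and $\mu\ge\lambda$, the model of [4] is
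$$\varphi_{\nu,\mu,\beta}(r)=\frac{1}{B(2\nu+1,\mu)}\int_{r/\delta}^1\Big(u^2-\frac{r^2}{\delta^2}\Big)^{\nu}(1-u)^{\mu-1}du,\qquad \delta=\beta\Big(\frac{\Gamma(\mu+2\nu+1)}{\Gamma(\mu)}\Big)^{\frac1{2\nu+1}},$$
for $r<\delta$, and zero otherwise.

**Theorem 1** ([4, 6]). *As $\mu\to\infty$, $\varphi_{\nu,\mu,\beta}\to\mathcal M_{\nu+1/2,\beta}$ uniformly. If $d\le3$ and $\mu>\lambda+d/2$, the two Gaussian measures are equivalent on bounded sets.*

### 2.4. Separation of Measures

Let $\mathrm{TV}_S(P,Q)\in[0,1]$ be the total variation distance between the restrictions of two laws to a set of sites $S$. It is the supremum of the distances on finite subsets of $S$. With $\Phi$ the standard normal distribution function, define the *separation* by
$$\mathrm{TV}_S(P,Q)=2\Phi\{\mathrm{sep}_S(P,Q)/2\}-1 .$$
Thus $N(0,1)$ and $N(s,1)$ have separation $|s|$. While the separation stays bounded, it and the distance are Lipschitz functions of each other. As it tends to infinity,
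$$-\log(1-\mathrm{TV})\sim \mathrm{sep}^2/8. \tag{3}$$
The affinity $A=\int\sqrt{dP\,dQ}$ is multiplicative over products and satisfies
$$1-\mathrm{TV}\le A\le(1-\mathrm{TV}^2)^{1/2}. \tag{4}$$

Fix a compact convex set $D$ with nonempty interior, and let $D_L=LD$ with $L\to\infty$. The design $S\subset D_L$ may be finite or infinite, and its fill distance is $h=\sup_{x\in D_L}\operatorname{dist}(x,S)$. Put $V=|D_L|/\beta^d$ and $R=\delta/\beta$. The asymptotic regime is
$$V\to\infty,\qquad R\to\infty,\qquad \log R=o(\log V). \tag{5}$$
In all proofs we rescale space so that $\beta=1$.

## 3. A Class of Isotropic Correlations with Asymptotically Shortest Support

Let $\gamma(t)=t_+^{2\lambda-1}e^{-t}/\Gamma(2\lambda)$ be the gamma density with shape $2\lambda$, and let $G$ be its distribution function. We define
$$\psi_{\nu,\delta,\beta}(r)=\mathcal M_{\nu+1/2,\beta}(r)\,G(u),\qquad u=\frac{\delta^2-r^2}{\beta r}, \tag{6}$$
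with value $1$ at $r=0$. This function vanishes for $r\ge\delta$. For example, the exponential model in the plane gives $e^{-r/\beta}\{1-e^{-u}(1+u+u^2/2)\}$ for $r<\delta$. We abbreviate $\psi_{\nu,R,1}$ to $\psi_R$.

The choice of $G$ comes from an extremal problem on the half-line, which is solved by Wiener–Hopf factorization.

**Lemma 1.** *Let $H(t)=e^{-t}\{1-G(-2t)\}$ for $t\in\mathbb R$. Then*
$$\|H\|_{2\lambda}^2=2^{4\lambda-1}=\sup_{0\ne v\in C_c^\infty(0,\infty)}\frac{\big(\int v(t)e^{-t}dt\big)^2}{\|v\|_{-2\lambda}^2}.$$

*Proof.* Put $e_0(t)=e^{-t}1_{t>0}$. We have $H(t)=2^{2\lambda}\int\gamma(y)e_0(t+y)dy$ and $|\widehat\gamma(z)|^2=(1+z^2)^{-2\lambda}$. Hence $\|H\|_{2\lambda}^2=2^{4\lambda}\|e_0\|_0^2=2^{4\lambda-1}$.

For $v$ as in the statement, $\|v\|_{-2\lambda}=\|\gamma*v\|_0$ and $\int ve^{-t}=2^{2\lambda}\int(\gamma*v)e_0$. It therefore suffices to show that the functions $\gamma*v$ are dense in $L^2(0,\infty)$.

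If $w$ is orthogonal to all of them, then $\int\gamma(y)w(t+y)dy=0$ for almost every $t>0$. Averaging against another gamma density gives the same identity with an integer shape $n>2\lambda$. Applying $(1-d/dt)^n$ gives $w=0$. ∎

**Lemma 2.** *Let $q_R=\widehat\psi_R/\widehat M-1$. As $R\to\infty$,*
$$(2\pi)^{-d}\int q_R^2\le\{2+o(1)\}I(R),\qquad \sup q_R^2\le CR^dI(R).$$

*Proof.* Put $g=M-\psi_R$, so that the first quantity equals $c_0^{-2}\|g\|_{2\lambda}^2$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Write $g=g_0+g_1$, where $g_1=\chi(r/R)g$.

*The inner part.* On the support of $g_0$ we have $u\ge3R^2/(4r)\ge3R/2$. Each partial derivative of $g_0$ is therefore bounded by $Cu^Ce^{-u}$. So $g_0$ is smooth, including at the origin, and $\|g_0\|_{2\lambda}=O(e^{-5R/4})$.

*Reduction to one dimension.* For a function $w$ on $\mathbb R$, set
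$$\mathcal Uw(x)=\chi(2r/R)\,r^{-(d-1)/2}w(r-R).$$
We claim that for each $\alpha\ge0$, uniformly in $w$,
$$\|\mathcal Uw\|_\alpha^2\le\{\omega_d+o(1)\}\|w\|_\alpha^2. \tag{7}$$
Conjugation by $r^{(d-1)/2}$ turns the radial Laplacian into $\partial_r^2-(d-1)(d-3)/(4r^2)$. For an integer $k\ge0$, it follows that
$$r^{(d-1)/2}(1-\Delta)^k\mathcal Uw=\chi(2r/R)(1-\partial^2)^kw+\sum_{j<2k}O(R^{-1})\,w^{(j)} .$$
This proves (7) for $\alpha=2k$. Interpolation of weighted $L^2$ spaces, which loses no constant [3, Section 5.4], gives every $\alpha\ge0$.

*The outer part.* We have $g_1=R^{(d-1)/2}M(R)\,\mathcal UH_R$, where, with $r=R+t$,
$$H_R(t)=\chi(r/R)\Big(\frac rR\Big)^{(d-1)/2}\frac{M(r)}{M(R)}\{1-G(u)\},\qquad u=-t\,\frac{2R+t}{R+t}.$$
By (1), $H_R\to H$ with all derivatives, locally uniformly on $t\neq0$.

For $|t|\ge1$ we also have $|H_R^{(k)}(t)|\le C_ke^{-|t|/2}$. For $t\ge1$ this follows from (1). For $-3R/4\le t\le-1$, the derivatives of $M(r)/M(R)$ are $O(e^{|t|})$ and those of $u$ are bounded. There $u\ge2|t|$, and $1-G$ and its derivatives are $O(e^{-3u/4})$, which gives the bound.

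Near $t=0$, use that $G(u)$ is $u_+^{2\lambda}$ times an entire function. On $[-2,2]$ this gives $H_R=a_R+(-t)_+^{2\lambda}b_R$, where $a_R$ and $b_R$ converge in $C^\infty$. A smooth cutoff of $(-t)_+^{2\lambda}$ has Fourier transform $O(|z|^{-2\lambda-1})$, so its norm $\|\cdot\|_{2\lambda}$ is finite. Hence $\|H_R-H\|_{2\lambda}\to0$. The first assertion follows from (7), Lemma 1 and (2).

*The uniform bound.* Take $\theta\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $|x|\le2$, and put $\theta_R=\theta(\cdot/R)$. Every derivative of $(1-\theta_R)g=(1-\theta_R)M$ has $L^1$ norm $O(e^{-3R/2})$. For the remaining part, the inequalities of Peetre and Cauchy–Schwarz give
$$(1+|\xi|^2)^\lambda|\widehat{\theta_Rg}(\xi)|\le C\|\theta_R\|_{2\lambda}\|g\|_{2\lambda}\le CR^{d/2}I(R)^{1/2}. \qquad∎$$

The next lemma is a quantitative form of a classical argument for equivalence of measures [14].

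**Lemma 3.** *Let $\Sigma$ and $\Sigma'$ be the matrices of $M$ and $\psi_R$ on a finite set $S$, and let $k_j$ be the eigenvalues of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. If $\theta\in C_c^\infty(\mathbb R^d)$ equals $1$ on $S$, then*
$$\max|k_j|\le\sup|q_R|,\qquad \sum k_j^2\le\frac{\Theta}{(2\pi)^{d}}\int q_R^2,\qquad \Theta=\frac1{(2\pi)^{d}}\int|\widehat\theta(\eta)|^2(1+|\eta|)^{2\lambda}d\eta .$$
*In particular, as $L,R\to\infty$, uniformly over finite $S\subset D_L$,*
$$\max k_j^2\le CR^dI(R),\qquad \tfrac12\sum k_j^2\le\{1+o(1)\}VI(R). \tag{8}$$

*Proof.* Let $d\mathfrak m=(2\pi)^{-d}\widehat M\,d\xi$. Choose an orthonormal basis $(f_j)$, in $L^2(\mathfrak m)$, of the span of the functions $e^{\mathrm i\xi\cdot x}$, $x\in S$. The $k_j$ are the eigenvalues of the matrix $\big(\int q_Rf_j\bar f_l\,d\mathfrak m\big)$. This gives the first bound, and Bessel's inequality gives
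$$\sum k_j^2\le\int q_R^2\sum|f_j|^2\,d\mathfrak m .$$
Every $f$ in the span satisfies $f(\xi)=(2\pi)^{-d}\int\widehat\theta(\eta)f(\xi+\eta)d\eta$. Also $\widehat M(\xi)/\widehat M(\xi+\eta)\le(1+|\eta|)^{2\lambda}$. By Cauchy–Schwarz, $\widehat M(\xi)|f(\xi)|^2\le\Theta\|f\|^2_{L^2(\mathfrak m)}$. Hence $\widehat M\sum|f_j|^2\le\Theta$, which proves the second bound.

For (8), take $\theta=\theta_0(\cdot/L)$, where $\theta_0=1$ on $D$ and $\|\theta_0\|_0^2$ is arbitrarily close to $|D|$. Then $\Theta\sim L^d\|\theta_0\|_0^2$, and Lemma 2 applies. ∎

We obtain the following counterpart of Theorem 1.

**Theorem 2.** *For all $d\ge1$ and $\nu>-1/2$ there are $R_0$ and $C$ such that the following hold whenever $\delta/\beta\ge R_0$.*

1. *$\psi_{\nu,\delta,\beta}$ is a correlation function on $\mathbb R^d$.*
2. *$P(\psi_{\nu,\delta,\beta})$ and $P(\mathcal M_{\nu+1/2,\beta})$ are equivalent on every bounded set.*
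3. *$\sup_r|\psi_{\nu,\delta,\beta}(r)-\mathcal M_{\nu+1/2,\beta}(r)|\le C\,\mathcal M_{\nu+1/2,\beta}(\delta)$.*

*Proof.* For large $R$, Lemma 2 gives $|q_R|\le1/2$, so $\widehat\psi_R>0$. On a finite set, the symmetrized Kullback–Leibler divergence is $\frac12\sum k_j^2/(1+k_j)$. By Lemma 3 it is bounded over the finite subsets of a bounded set, which implies equivalence [15, Chapter 4].

For $r\le R$, we have $M(r)\le CM(R)e^{3(R-r)/2}$ and $1-G(u)\le Ce^{-3u/4}\le Ce^{-3(R-r)/2}$. For $r\ge R$, the error is $M(r)\le M(R)$. ∎

The lower bound needs two more lemmas. The first concerns arbitrary product measures.

**Lemma 4.** *For $i\le N$, let $P_i,Q_i$ be probability measures with $t_i=\mathrm{TV}(P_i,Q_i)$. Suppose that statistics $T_i$ satisfy*
$$|T_i|\le b,\qquad \operatorname{Var}_{P_i}T_i=1,\qquad \mathrm E_{P_i}T_i-\mathrm E_{Q_i}T_i\ge m-bt_i^2, \tag{9}$$
*where $m>0$. If $b^2m\to0$ and $b^4/N\to0$, then $\mathrm{sep}(\bigotimes P_i,\bigotimes Q_i)\ge\{1-o(1)\}\,m\sqrt N$.*

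*Proof.* Put $a=m\sqrt N$, and write $\mathrm{TV}$ for the distance between the products. Passing to subsequences, we may assume that $a\to\infty$ or that $a$ is bounded.

*Case 1: $a\to\infty$.* Centre $T_i$ under $P_i$, and let $A_i$ be the affinity of $P_i$ and $Q_i$. Cauchy–Schwarz gives
$$(\mathrm E_{P_i}T_i-\mathrm E_{Q_i}T_i)^2\le4(1-A_i)(\mathrm E_{P_i}T_i^2+\mathrm E_{Q_i}T_i^2).$$
Suppose that $1-A_i\le m^2$. Then $t_i^2\le2m^2$ by (4). The left side is then at least $\{1-o(1)\}m^2$, and both second moments are $1+O(b^2m)$. So $1-A_i\ge\{1-o(1)\}m^2/8$ uniformly in $i$, and this also holds when $1-A_i>m^2$. Therefore $1-\mathrm{TV}\le\prod A_i\le\exp[-\{1-o(1)\}a^2/8]$, and (3) applies.

*Case 2: $a$ is bounded.* We may assume that the separation is at most $a$. We first show that
$$\|t\|:=\Big(\sum t_i^2\Big)^{1/2}\le Ca. \tag{10}$$
By (4), $1-\mathrm{TV}\le e^{-\|t\|^2/2}$, so $\|t\|$ is bounded. It remains to use the inequality $\mathrm{TV}\ge c\min(1,\|t\|)$ of Kontorovich [13], for which we give a short proof.

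Choose events $\Omega_i$ with $P_i(\Omega_i)-Q_i(\Omega_i)=t_i$, and put
$$X_i=1_{\Omega_i}-\tfrac12\{P_i(\Omega_i)+Q_i(\Omega_i)\},\qquad w_i=t_i/\max(\|t\|,\|t\|^2).$$
The product $\prod(1+\mathrm iw_iX_i)$ has modulus at most $e^{1/2}$. Its expectations under the two laws are the conjugate numbers $\prod(1\pm\mathrm iw_it_i/2)$. These have modulus at least $1$, and arguments of absolute value between $\frac14\min(1,\|t\|)$ and $\frac12\min(1,\|t\|)$. They therefore differ by at least $c\min(1,\|t\|)$, which proves (10).

Now centre $T_i$ under $Q_i$, and set
$$a_i=N^{-1/2}\sum_{j\le i}(\mathrm E_{P_j}T_j+bt_j^2).$$
By (9), this sequence increases from $0$ to $a_N\ge a$. Its steps are at most $3bt_i/\sqrt N=o(a)$.

Fix $\eta>0$, and put $F(x)=\Phi\{(x-a/2)/\eta\}$ and $W=N^{-1/2}\sum T_j$. Following Lindeberg, we replace $Q_i$ by $P_i$ one index at a time. Let $W_i=N^{-1/2}\sum_{j\ne i}T_j$, with coordinate $j$ drawn from $P_j$ for $j<i$ and from $Q_j$ for $j>i$.

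Expand $F$ to first order about $W_i$. The remainder is $O(b^2/N)$, and it is integrated against $P_i-Q_i$. Hence
$$\mathrm E_{\otimes P_i}F(W)-\mathrm E_{\otimes Q_i}F(W)=\sum_i\mathrm EF'(W_i)\,(a_i-a_{i-1})+O\Big(\frac{b\|t\|^2}{\sqrt N}+\frac{b^2}{N}\sum t_i\Big).$$
The error is $o(a)$, by (10) and $\sum t_i\le\sqrt N\|t\|$.

The variable $W_i$ has independent summands bounded by $2b/\sqrt N$. Its mean is $a_{i-1}+o(1)$, and its variance is $1+O(N^{-1}+b^2N^{-1}\sum t_j)=1+o(1)$. The central limit theorem gives $\mathrm EF'(W_i)=F_\eta'(a_{i-1})+o(1)$ uniformly in $i$, where
$$F_\eta(x)=\Phi\big\{(x-a/2)/\sqrt{1+\eta^2}\big\}.$$
All terms of the sum are nonnegative, so we may keep only those with $a_i\le a$. They form a Riemann sum, and
$$\mathrm{TV}\ge F_\eta(a)-F_\eta(0)-o(a)=2\Phi\Big(\frac a{2\sqrt{1+\eta^2}}\Big)-1-o(a).$$
Letting $\eta\to0$ completes the proof. ∎

We apply Lemma 4 to statistics built from pairs of sites at distance close to $R$. By compactness there is a measurable map $x\mapsto x^*$ from $D_L$ to a finite subset of $S$ with $|x^*-x|\le h+1/R$. Let $\tau(y)=\max\{-R,\min(y,R)\}$. For a field $Y$, a cube $B\subset D_L$ of side $R^2$ and a fixed nonzero $v\in C_c^\infty(\mathbb R)$, put
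$$U_B=\iint_{B\times B}v(|x-y|-R)\,\tau(Y(x^*))\,\tau(Y(y^*))\,dx\,dy .$$

**Lemma 5.** *Let $R\to\infty$ and $h\to0$. Under $P'=P(\psi_{2R})$, uniformly in $B$,*
$$\mathrm EU_B=\omega_d|B|R^{d-1}M(R)\Big\{\int v(t)e^{-t}dt+o(1)\Big\},$$
$$\operatorname{Var}U_B=2c_0^2\,\omega_d|B|R^{d-1}\big\{\|v\|_{-2\lambda}^2+o(1)\big\}.$$
*If $h$ is only bounded and $v\ge0$, both formulas hold up to factors bounded away from $0$ and $\infty$.*

*Proof.* For a centred Gaussian field of unit variance, removing $\tau$ changes $U_B$ by $O(R^{4d}e^{-R^2/8})$ in $L^2$. This is negligible, so we remove it.

Let $\widetilde M(x,y)=\psi_{2R}(|x^*-y^*|)$. Since $\log M$ is uniformly continuous, $0\le\widetilde M(x,y)\le CM(|x-y|)$. Moreover, $\widetilde M(x,y)/M(|x-y|)\to1$ uniformly on $|x-y|\le3R/2$. Points within $3R$ of $\partial B$ make up a fraction $O(1/R)$ of $B$. Polar coordinates and (1) now give the mean.

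The variance equals $2\iint_{B\times B}k(x,x')k(x',x)\,dx\,dx'$, where
$$k(x,x')=\int_Bv(|x-y|-R)\,\widetilde M(y,x')\,dy .$$
Put $t=|x-x'|-R$. The integrand vanishes unless $|y-x'|\ge|t|-C$, so $|k(x,x')|\le Ce^{-|t|/2}$.

Suppose that $t$ is bounded and that $x$ is farther than $2R$ from $\partial B$. Writing $y=x'+z$, with the first axis along $x'-x$, we get
$$k(x,x')\to v^\sharp(t):=\int v(t+z_1)M(|z|)\,dz$$
uniformly. The Fourier transform of $v^\sharp$ is $c_0(1+\zeta^2)^{-\lambda}\widehat v(\zeta)$, so $\|v^\sharp\|_0=c_0\|v\|_{-2\lambda}$. Dominated convergence in polar coordinates gives the variance.

If $h$ is bounded, the ratio $\widetilde M/M$ stays between positive constants on $|x-y|\le3R/2$. For $v\ge0$ all integrands are nonnegative, and the last assertion follows. ∎

This brings us to the main result.

**Theorem 3.** *Assume (5). Let $P=P(\mathcal M_{\nu+1/2,\beta})$ and $s^2=VI(R)$.*

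1. *For every design $S\subset D_L$, $\ \mathrm{sep}_S(P,P(\psi_{\nu,\delta,\beta}))\le\{1+o(1)\}s$.*
2. *If $h\to0$, then, with the infimum taken over all $\delta$-dependent laws,*
$$\inf_Q\mathrm{sep}_S(P,Q)\sim\mathrm{sep}_S(P,P(\psi_{\nu,\delta,\beta}))\sim s .$$
3. *If $h$ is bounded, that infimum is eventually at least $cs$ for some $c>0$.*

*Proof.* Along subsequences, we may assume that $s$ is bounded or that $s\to\infty$.

*Step 1: the upper bound.* It suffices to treat finite $S$, uniformly. With $k_j$ as in Lemma 3, put $k_*=\max|k_j|$ and $\rho^2=\frac12\sum k_j^2$. By (8) and (5), we have $\rho\le\{1+o(1)\}s$, $k_*\to0$ and $k_*=o(s)$. Under $P$, the log-likelihood ratio is
$$\ell=\frac12\sum\Big\{\frac{k_j}{1+k_j}\zeta_j^2-\log(1+k_j)\Big\},$$
with independent standard normal $\zeta_j$. Its mean is $-\frac12\rho^2\{1+O(k_*)\}$ and its variance is $\rho^2\{1+O(k_*)\}$.

Let $s$ be bounded. A sum of independent centred variables $X_j$ with total variance $\sigma^2$ is within $C\sigma^{-2}\sum\mathrm E|X_j|^3$ of $N(0,\sigma^2)$ in Wasserstein distance [8]. So $\ell$ is within $O(k_*)$ of $N(-\rho^2/2,\rho^2)$. The function $(1-e^x)_+$ is Lipschitz, and hence
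$$\mathrm{TV}=\mathrm E(1-e^\ell)_+=2\Phi(\rho/2)-1+O(k_*).$$
This gives part 1 in this case.

Let $s\to\infty$. The affinity is
$$A=\prod(1+k_j)^{1/4}(1+k_j/2)^{-1/2}=\exp[-\{1+O(k_*)\}\rho^2/8].$$
Let $\mathrm E_*$ refer to the normalized geometric mean of the two densities. Under it the $\zeta_j$ are independent, centred and normal, with variances $2(1+k_j)/(2+k_j)$. Thus $\ell$ has mean $O(k_*\rho^2)$ and variance $O(\rho^2)$. By Jensen's inequality,
$$1-\mathrm{TV}=A\,\mathrm E_*e^{-|\ell|/2}\ge\exp[-\{1+o(1)\}s^2/8].$$
Part 1 now follows from (3).

*Step 2: reduction to blocks.* Place $N$ cubes $B_i$ of side $R^2$ in $D_L$, at mutual distance at least $3R$, with $NR^{2d}\sim V$. Restrict all laws to the union of the finite sets $\{x^*:x\in B_i\}$. This can only decrease separations.

Let $Q$ be any $R$-dependent law, which may vary with $L$. Both $Q$ and $P'=P(\psi_{2R})$ are products over the blocks, with marginals $Q_i$ and $P_i$. We claim the following for each fixed $c>0$.

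> (∗) If there are block statistics satisfying (9) with $b=R^{4d+3}$ and $m^2=c^2R^{2d}I(R)$, then $\mathrm{sep}_S(P,Q)\ge\{c-o(1)\}s$.

By (5), Lemma 4 applies and gives this bound with $P'$ in place of $P$. By (8), the eigenvalues $k_j$ comparing $P'$ with $P$ satisfy $\max|k_j|\to0$ and $\sum k_j^2\le CVI(2R)=o(s^2)$. If $s$ is bounded, Pinsker's inequality gives $\mathrm{TV}(P,P')=o(s)$, and (∗) follows.

If $s\to\infty$, then by (3) there is an event $\Omega$ with
$$P'(\Omega)+Q(\Omega^c)\le\exp[-\{c^2-o(1)\}s^2/8].$$
For fixed $p>1$,
$$\log\mathrm E_{P'}(dP/dP')^p=\tfrac12\sum\{p\log(1+k_j)-\log(1+pk_j)\}=o(s^2).$$
Hölder's inequality gives $P(\Omega)\le P'(\Omega)^{1-1/p}e^{o(s^2)}$. Since $1-\mathrm{TV}(P,Q)\le P(\Omega)+Q(\Omega^c)$, claim (∗) follows from (3) on letting $p\to\infty$.

*Step 3: the block statistics.* Let $h\to0$ and fix $c\in(0,1)$. By Lemma 1, there is $v\in C_c^\infty(0,\infty)$ with $\int ve^{-t}>c\|H\|_{2\lambda}\|v\|_{-2\lambda}$. Put $T_i=U_{B_i}/(\operatorname{Var}_{P'}U_{B_i})^{1/2}$. For large $L$ we have $|T_i|\le CR^{4d+2}\le b$. Lemma 5 and (2) give
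$$\mathrm E_{P_i}T_i=\{R^{2d}I(R)\}^{1/2}\Big\{\frac{\int v(t)e^{-t}dt}{\|H\|_{2\lambda}\|v\|_{-2\lambda}}+o(1)\Big\}\ge m. \tag{11}$$

Every pair that contributes to $T_i$ has $|x^*-y^*|>R$, so its two factors are independent under $Q$. Each factor is bounded by $R$ and has mean zero under $P_i$. Its mean under $Q_i$ is therefore at most $2Rt_i$ in absolute value. It follows that
$$|\mathrm E_{Q_i}T_i|\le CR^{4d+2}t_i^2\le bt_i^2 .$$
So (9) holds. Part 2 follows from (∗) and part 1 on letting $c\uparrow1$.

For part 3, take a nonzero $v\ge0$ supported in $(2\sup h+2,\infty)$, and use the last assertion of Lemma 5. ∎

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, and let $V\to\infty$ and $h\to0$. Let $\delta_\varepsilon$ be the infimum of those $\delta$ for which some $\delta$-dependent law $Q$ has $\mathrm{TV}_S(P,Q)\le\varepsilon$. Then*
$$\frac{\delta_\varepsilon}\beta=\frac12\log V+(\lambda-1)\log\Big(\frac12\log V\Big)+\log\frac{\sqrt\kappa}{2\Phi^{-1}\{(1+\varepsilon)/2\}}+o(1).$$
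*If $h$ is only bounded, the same formula holds with $O(1)$ in place of $o(1)$.*

*Proof.* If $R$ equals the first two terms plus a constant $x$, then $s^2\to\kappa e^{-2x}$. Apply Theorem 3, and note that the class of $\delta$-dependent laws increases with $\delta$. ∎

The gamma profile in (6) cannot be replaced by another one.

**Theorem 4.** *Assume (5) and $S=D_L$. Let $\phi=\phi_L$ be continuous isotropic correlations vanishing on $[\delta,\infty)$, with $\mathrm{sep}_S(P,P(\phi))\sim s$. Then, in the sense of distributions in $t\in\mathbb R$,*
$$\frac{\phi(\delta+\beta t)}{\mathcal M_{\nu+1/2,\beta}(\delta)}\longrightarrow e^{-t}G(-2t).$$

*Proof.* For $v\in C_c^\infty(\mathbb R)$, put $\Lambda(v)=\int v(t)\{e^{-t}-\phi(R+t)/M(R)\}dt$. We must show that $\Lambda(v)\to\int vH$.

Define $p_R$ by
$$\iint_{B\times B}w(|x-y|-R)\,dx\,dy=\omega_d|B|R^{d-1}\int w\,p_R .$$
Then $p_R\to1$ locally uniformly, so the proof of Lemma 5 applies unchanged with the weight $v/p_R$ in $U_B$. Choose $x^*$ so close to $x$ that $\phi(|x^*-y^*|)$ is within $e^{-2R}$ of $\phi(|x-y|)$.

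Truncation is also negligible under $Q=P(\phi)$. So $\mathrm E_{P_i}T_i-\mathrm E_{Q_i}T_i$ equals the middle expression in (11), with $\Lambda(v)$ in place of $\int ve^{-t}$. If the ratio there exceeded some $c>1$ in absolute value along a subsequence, (∗) applied to $\pm T_i$ would contradict the hypothesis. Hence
$$\limsup|\Lambda(v)|\le\|H\|_{2\lambda}\|v\|_{-2\lambda}. \tag{12}$$

Let $v_*$ represent the functional $v\mapsto\int vH$ in the Hilbert space with norm $\|\cdot\|_{-2\lambda}$, so that $\|v_*\|_{-2\lambda}=\|H\|_{2\lambda}$. Since $H=e^{-t}$ on $(0,\infty)$, Lemma 1 shows that $v_*$ is a limit of functions $v_0\in C_c^\infty(0,\infty)$. For these functions $\Lambda(v_0)=\int v_0H$. Apply (12) to $v_0+\eta v$ and let $v_0\to v_*$. This gives
$$\|H\|_{2\lambda}^2+\limsup\eta\Lambda(v)\le\|H\|_{2\lambda}\|v_*+\eta v\|_{-2\lambda}=\|H\|_{2\lambda}^2+\eta\int vH+O(\eta^2).$$
Letting $\eta\to0$ from both sides completes the proof. ∎

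We add two remarks. First, the optimal profile vanishes at the edge of the support like a fixed power, $2\nu+d+1$. The generalized Wendland model vanishes like the power $\mu+\nu$, which grows with the support in the limit of Theorem 1.

Second, independence in Theorem 3 cannot be weakened to absence of correlation. Fix $R$ so large that $|q_R|\le1/2$, so that $2\psi_R-M$ is positive definite. With probability $1-\varepsilon$, draw the Matérn field. Otherwise draw the centred Gaussian field with covariance $(1-\varepsilon)(2\psi_R-M)/\varepsilon$. This mixture has the compactly supported covariance $2(1-\varepsilon)\psi_R$, yet it is within $\varepsilon$ of the Matérn law on all of $\mathbb R^d$.

## 4. Comparison with Wendland and tapered models

An elementary test shows that the two existing constructions need polynomially long supports.

**Proposition 1.** *Let $S=D_L$ and $V\to\infty$. Then $\mathrm{TV}_S(P(\mathcal M_{\nu+1/2,\beta}),P(\phi))\to1$ in each of the following cases.*

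1. *$\phi=\varphi_{\nu,\mu,\beta}$, with $\nu\ge0$, $\mu\ge\lambda$ and support $\delta=o(V^{1/2})$.*
2. *$\phi=\mathcal M_{\nu+1/2,\beta}K$, where $K=K_L$ is any continuous isotropic correlation with support $\delta=o(V^{1/4})$.*

*Proof.* For a lag $x_0$ with $|x_0|=o(L)$, average $Y(x)Y(x+x_0)$ over $D_L\cap(D_L-x_0)$, as a mean square limit of Riemann sums. Under $P(\phi)$ this average has mean $\phi(|x_0|)$ and variance $O(\|\phi\|_0^2/V)$. By Chebyshev's inequality, it suffices to bound $\|\phi\|_0$ and to find such a lag with $\sqrt V\,|M-\phi|(|x_0|)\to\infty$.

In case 2, $\|\phi\|_0\le\|M\|_0$. The Boas–Kac inequality [7] states that $|K(r)|\le\cos\{\pi/(\lceil\delta/r\rceil+1)\}$ for $r>0$. Hence $M(1)-\phi(1)\ge c(1+\delta)^{-2}$, which suffices.

In case 1, Jensen's inequality and $\Gamma'/\Gamma\le\log$ give $\mu\le\delta\le\mu+2\nu$. The spectral series in the proof of [4, Theorem 2] can be written, with Pochhammer symbols, as
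$$\widehat\phi(\xi)=c_0\sum_{n\ge0}\frac{(\lambda)_n}{n!}(-|\xi|^2)^n\rho_n,\qquad \rho_n=\frac{\delta^{2n+d}}{(\mu+2\nu+1)_{2n+d}} .$$
For $|\xi|<1$, $\widehat M$ is the same series with $\rho_n=1$. We have $1-\rho_0\ge c/\mu$ and $0\le1-\rho_n\le C(n+1)^2/\mu$. So $\widehat M-\widehat\phi\ge c/\mu$ on a fixed ball about the origin. Also $\|\phi\|_0^2\le\widehat\phi(0)\le c_0$, since $0\le\phi\le1$.

Take a nonzero even Schwartz function $w$ with $\widehat w\ge0$ supported in that ball. Then $\int w(M-\phi)\ge c/\mu$. For large $C$, the region $|x|>C\mu^{1/d}$ contributes at most $c/(2\mu)$. So some lag with $|x_0|\le C\mu^{1/d}=o(L)$ has $|M-\phi|(|x_0|)\ge c'/\mu$. ∎

## 5. Conclusions

The passage from compact to global support in [4] can be made far more economical. On a large, densely observed region, a support of about $\frac12\beta\log V$ reproduces the Matérn law to a fixed accuracy. The family (6) achieves this, and no non-Gaussian or nonstationary field can shorten the range by more than $o(\beta)$.

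The results are asymptotic, and we have not computed the validity threshold $R_0$ or studied finite samples. For designs with a fixed spacing we locate the least range only up to $O(\beta)$. Total variation also controls every use of the data at once, so a single task such as prediction may tolerate a shorter support.
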